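# The Worst-Case Nash Gap of Two-Player Fictitious Play Is One Half Under the Best Revision Schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the strongly convergent variant of fictitious play (FP) due to Swenson, Kar and Xavier, a player best responds with vanishing probability and otherwise samples from her own earlier best responses. We determine how much can be gained in the worst case by tuning these probabilities. For every ε > 0 we construct an open set of finite two-player games with payoffs in [0,1], and an initial action profile, with the following property. Whatever the order of revisions, the players' gains from deviating from their empirical distributions sum to at least 1 − ε in every round. Hence no vanishing revision probabilities can guarantee period-by-period strategies better than a 1/2-approximate equilibrium, even if they are chosen by a planner who knows the game. The original probabilities attain 1/2 in every two-player game.**

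***Index Terms*—Games, Learning, Fictitious Play, Asynchronous Revision, Approximate Equilibria, Lower Bounds**

## I. Introduction

A learning process converges *weakly* when its empirical distributions approach equilibrium, and *strongly* when the strategies used in each round do so. Swenson, Kar and Xavier [1] obtain strong convergence from fictitious play (FP) by making best responses rare. In round $t$ a player *revises* with probability $t^{-r}$: she plays a best response and records it. Otherwise she samples from her record. The process converges strongly in two-player zero-sum, potential and generic $2\times m$ games.

The revision probabilities are the free parameters of this method. The sequel [2] lets them depend on the player and on the history, provided that the players revise at asymptotically equal rates. Giving up equal rates can enlarge the class of games that the method solves. For example, classical FP cycles in Shapley's game [3], but a simple choice of revision probabilities converges strongly there (Section II-B). This raises the question of how close to equilibrium the best choice can bring an arbitrary game.

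Our main result answers this question for two players with payoffs in $[0,1]$. The probabilities $t^{-r}$ asymptotically guarantee a $1/2$-approximate equilibrium, and no vanishing probabilities guarantee a smaller constant. The lower bound holds on an open set of games, from a specified initial profile, on every sample path and for all time. It allows a planner who knows both payoff functions to pause either player for as long as it likes. In these games the planner can move the incentive to deviate from one player to the other, but the total stays near one.

The construction is a ladder of actions on which it pays to stand just above the opponent. To keep the game finite, the ladder is closed into a circle. The difficulty is that a planner can advance the players in very small steps and so spread their empirical distributions thinly. We let it do this to one player but prevent it from doing so to both. Spreading one distribution lowers the opponent's best-response payoff, but it lowers the total realized payoff by as much.

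The argument uses little about the weights in FP. It also covers processes that move toward exact best responses with arbitrary player-dependent step sizes, provided that the two steps in a round are not both large.

The closest earlier work concerns simultaneous FP. Conitzer [4] proved the guarantee $1/2$, and our upper bound adapts his argument. Goldberg, Savani, Sørensen and Ventre [5] showed that this guarantee is tight in finite games, and the idea of a cyclic ladder comes from their paper. Their bound has a better dependence on the number of actions than ours. Their analysis follows one trajectory, on which both players choose the same action in every round, whereas ours must control every order of revisions. Asynchronous FP with nearly equal rates is studied in [6]. Unequal or variable learning rates are used to obtain convergence of related algorithms in [7], [8]. Unlike the impossibility theorem of Hart and Mas-Colell [9], our bound does not restrict the information available to the planner. It does depend on moving toward best responses: paths to equilibrium always exist if dissatisfied players may move freely [10].

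Section II defines the process and proves the upper bound. Section III gives the construction and the lower bound. Section IV concludes, and the Appendix proves three intermediate lemmas.

## II. Preliminaries

### A. Setup and Notation

A game has two players, finite action sets and payoffs $U_i\in[0,1]$, extended bilinearly to mixed strategies. The opponent of player $i$ is $-i$. We list a player's own strategy first and identify an action with the point mass on it. The *gap* of player $i$ at a mixed profile $p$ is

$$G_i(p):=\max_a U_i(a,p_{-i})-U_i(p_i,p_{-i}),$$

and the *Nash gap* is $G(p):=\max_i G_i(p)$. Thus $p$ is a $c$-approximate equilibrium when $G(p)\le c$. The set of Nash equilibria is denoted by $NE$.

Ties between pure best responses are broken by an arbitrary fixed function of the opponent's mixed strategy.

### B. Fictitious Play with a Revision Schedule

Play starts from a pure profile $q(1)$, with counters $\ell_i(1)=1$. Let $b_i(t)$ be the best response to $q_{-i}(t)$. If player $i$ revises in round $t+1$, she plays $b_i(t)$ and we set $X_i(t+1)=1$. Otherwise she samples from $q_i(t)$ and we set $X_i(t+1)=0$. Then $\ell_i(t+1)=\ell_i(t)+X_i(t+1)$ and

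$$q_i(t+1)=(1-\alpha_i(t))\,q_i(t)+\alpha_i(t)\,b_i(t), \tag{1}$$

where $\alpha_i(t)=X_i(t+1)/\ell_i(t+1)$.

A *schedule* is any rule that determines the joint law of $(X_1(t),X_2(t))$ from the game and the history. Simultaneous FP and alternating FP are both given by schedules. Let $\rho_i(t)$ be the conditional probability that $X_i(t)=1$. A schedule is *vanishing* if $\rho_i(t)\to0$ almost surely (a.s.) for both players. As in [2], the period-by-period strategy is the conditional law of the next action,

$$g_i(t+1)=(1-\rho_i(t+1))\,q_i(t)+\rho_i(t+1)\,b_i(t). \tag{2}$$

The *power schedule* uses independent revisions with $\rho_i(t)=t^{-r}$, where $0<r\le1$. The following result was stated in [1] for $r<1/2$ and is a special case of [2, Corollary 1].

**Theorem 1.** *In a two-player zero-sum, potential or generic $2\times m$ game, the power schedule gives $d(g(t),NE)\to0$ a.s.*

Other schedules can succeed in games where FP fails. Shapley's game has actions $\mathbb Z_3$. Player 1 receives 1 if $a_1=a_2$, player 2 receives 1 if $a_2=a_1+1$, and all other payoffs are 0. Start at $(0,0)$ and break ties lexicographically. Let only the player who wins at $(b_1(t),b_2(t))$ revise, with probability $t^{-r}$. The best-response pair then runs through $(j,j),(j,j+1),(j+1,j+1),\dots$. A player adds to her count of action $j$ only while it does not exceed her count of action $j-1$. Her counts therefore differ by at most two, and $g(t)$ converges a.s. to the uniform equilibrium.

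In an arbitrary game, the argument of [4] gives the following guarantee.

**Lemma 1.** *In every two-player game and under every schedule,*

$$G_1(q(t))+G_2(q(t))\le 1+\frac1{\max_i\ell_i(t)}.$$

*Under the power schedule, $\limsup_{t\to\infty}G(g(t))\le\frac12$ a.s.*

*Proof:* Let $S_i$ consist of round 1 and the rounds up to $t$ in which player $i$ revised. Put $\ell_i(0)=0$. The action she recorded in round $s\in S_i$ is optimal against the part of $q_{-i}(t)$ recorded before round $s$. That part has weight $\ell_{-i}(s-1)/\ell_{-i}(t)$, and the action loses at most 1 against the rest. Averaging over $s$ gives

$$G_i(q(t))\le1-\pi_i,\qquad \pi_i:=\frac{1}{\ell_1(t)\ell_2(t)}\sum_{s\in S_i}\ell_{-i}(s-1).$$

The number $\pi_i$ is the fraction of pairs in $S_1\times S_2$ in which player $i$'s round is strictly later. Hence

$$\pi_1+\pi_2=1-\frac{|S_1\cap S_2|}{\ell_1(t)\ell_2(t)}\ge 1-\frac1{\max_i\ell_i(t)},$$

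which proves the first claim.

Under the power schedule, the strong law gives $\ell_i(t)/\sum_{s\le t}s^{-r}\to1$ a.s. So if $s$ is the $j$th element of $S_i$, then $\ell_{-i}(s-1)/j\to1$ as $j\to\infty$. It follows that $\pi_i\to1/2$. Finally, $g(t+1)-q(t)\to0$ by (2). ∎

## III. A Lower Bound for All Revision Schedules

Fix $0<\delta\le1/20$ and set

$$L=\Big\lceil\frac{\ln(1/\delta)}{\delta^2}\Big\rceil,\quad K=\Big\lceil\frac{2L+2}{\delta}\Big\rceil,\quad \beta=\frac1{\delta K},\quad \eta=\frac{\delta}{10K},$$

$$J=\Big\lceil\frac{\ln(1/\eta)}{\delta}\Big\rceil,\quad M=J(K+2),\quad m=2M.$$

Then $2\eta<1/K<\beta<\delta$ and $m=O(\delta^{-4}\ln^2(1/\delta))$. Define $f:\mathbb Z\to[0,1]$ by

$$f(d)=\begin{cases}2\delta, & d=-1,\\ 1-\beta, & d=0,\\ 1-(d-1)/K, & 1\le d\le K,\\ 0, & \text{otherwise.}\end{cases}$$

The game $\Gamma_\delta$ has action set $\mathbb Z_m$ for both players. Player $i$ receives $f(d)$, where $d\in\{-1,\dots,m-2\}$ is congruent to $a_i-a_{-i}$.

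Each part of $f$ has a purpose. The consolation payoff $2\delta$ forces both empirical distributions to forget earlier trips around the circle. The high payoff for a tie keeps a player from opening a new rung until her opponent has put substantial weight on the current one. The penalty $\beta$ keeps her off any rung on which that weight exceeds $2\delta$.

### A. Main Result

**Theorem 2.** *Let $\Gamma$ be any $m\times m$ game whose payoffs lie in $[0,1]$ and are within $\eta$ of those of $\Gamma_\delta$. Let $q(1)$ be the pure profile $(0,1)$.*

*(i) Under every schedule, on every sample path and for every $t\ge1$,*

$$G_1(q(t))+G_2(q(t))\ge1-16\delta. \tag{3}$$

*(ii) The same bound holds for $g(t)$ in every round $t\ge2$ with $\min_i\rho_i(t)\le2\delta$.*

*(iii) Bound (3) also holds for recursion (1) with arbitrary step sizes $\alpha_i(t)\in[0,1]$, provided that $\min_i\alpha_i(t)\le2\delta$ for all $t$.*

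*Proof:* We prove (3) for every sequence that obeys (1) with step sizes in $[0,1]$ such that

$$\min_i\alpha_i(t)\le2\delta\quad\text{whenever } b_1(t)=b_2(t). \tag{4}$$

This gives (iii) directly. It gives (i) because every schedule satisfies (4), by Lemma 4. For (ii), note from (2) that $g(t)$ is obtained from $q(t-1)$ by one step of (1) with step sizes $\rho_i(t)$.

We unwind the circle. Integers will be called *levels*, and a level used as an action is read modulo $m$. For a distribution $\mu$ on levels, put

$$V(h,\mu):=\sum_j f(h-j)\,\mu(j).$$

Since $M\ge2K+4$, the definition of $\Gamma$ gives

$$|U_i(h,j)-f(h-j)|\le\eta\quad\text{if } |h-j|\le M+K+1. \tag{5}$$

Say that $\mu$ is *located at* $k$ if it has no mass above $k+1$ and mass at most $\eta$ below $k-M$. For such a distribution, (5) gives

$$|U_i(h,\mu)-V(h,\mu)|\le2\eta\quad\text{if } k-1\le h\le k+K+1. \tag{6}$$

Fix $t$. By Lemma 2, $q_1(t)$ and $q_2(t)$ are the reductions modulo $m$ of distributions $\mu_1$ and $\mu_2$ located at a common level $k$. By Lemma 3, some player $i$ has

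$$\mu_i(I)\ge1-\delta,\qquad I:=[k-2L,\;k+1].$$

By Lemma 4, $\sum_h\mu_1(h)\mu_2(h)\le8\delta$.

We test the deviation $h^*=k+2$ for both players. If $a\in I$, then $1\le h^*-a\le\delta K$, so $f(h^*-a)\ge1-\delta$. Therefore

$$V(h^*,\mu_i)\ge1-2\delta. \tag{7}$$

Next, we claim that all levels $a,c\le k+1$ satisfy

$$f(a-c)+f(c-a)\le f(h^*-c)+3\delta+\mathbf 1\{a=c\}+2\cdot\mathbf 1\{a\notin I\}. \tag{8}$$

This is immediate if $a\notin I$, so let $a\in I$.

- If $c<a$, then $f(c-a)\le2\delta$. Also $f(a-c)\le f(h^*-c)+\delta$, because $f$ is $(1/K)$-Lipschitz on the positive integers.
- If $c\ge a$, then $c\in I$, so $f(c-a)\le1\le f(h^*-c)+\delta$. The other term, $f(a-c)$, is at most $2\delta$ if $c>a$ and at most 1 if $c=a$.

Average (8) over independent $a\sim\mu_i$ and $c\sim\mu_{-i}$. Except with probability $2\eta$, both levels lie in $[k-M,k+1]$, where (5) applies. Hence

$$U_1(q(t))+U_2(q(t))\le V(h^*,\mu_{-i})+13\delta+6\eta.$$

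By (6) and (7), the two best-response payoffs sum to at least

$$V(h^*,\mu_{-i})+1-2\delta-4\eta.$$

Subtracting gives a total gap of at least $1-15\delta-10\eta\ge1-16\delta$. ∎

The term $V(h^*,\mu_{-i})$ cancels in the last step. This is why it suffices to show that one of the two distributions is concentrated.

Combining Lemma 1 with Theorem 2(ii), for $\delta$ small enough that $\frac12-8\delta>c$, determines the optimal guarantee.

**Corollary 1.** *In every two-player game with payoffs in $[0,1]$, and from every initial profile, the power schedule gives $\limsup_t G(g(t))\le\frac12$ a.s. For every $c<\frac12$ there are a nonempty open set of such games and an initial profile from which every vanishing schedule gives $\liminf_t G(g(t))>c$ a.s.*

The lower bound is not an effect of tie-breaking. Under a schedule, $q(t)$ has rational coordinates, and almost every game has a unique best response to every rational mixed strategy. So parts (i) and (ii) of Theorem 2 hold in almost every game of the open set under any tie-breaking rule, including one controlled by the planner.

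## IV. Conclusions

Tuning the revision probabilities of strongly convergent FP can produce convergence in particular games, such as Shapley's. It cannot improve the worst case over two-player games and initial profiles. There the best limiting Nash gap under a vanishing schedule is exactly $1/2$, and the independent revisions of [1] already attain it. For comparison, any constant above $1/3$ can be attained in polynomial time by other methods [11].

Our lower bound concerns exact best responses and a specified initial profile. We do not determine what a planner can achieve with smoothed best responses or with control of the initial profile. The optimal constant for three or more players is also left open.

## V. Appendix

### A. Intermediate Results

Throughout, $\Gamma$ and $q(1)$ are as in Theorem 2, and $q(t)$ obeys (1) with arbitrary step sizes in $[0,1]$. We write $\operatorname{top}\mu$ for the highest level in the support of $\mu$. The definition of $f$ gives

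$$V(h+1,\mu)-V(h,\mu)=2\delta\,\mu(h+2)+(1-\beta-2\delta)\,\mu(h+1)+\beta\,\mu(h)-\tfrac1K\,\mu([h-K,h-1]). \tag{9}$$

Given levels $k_i(t)$ congruent to $b_i(t)$, we define distributions $\mu_i^t$ on levels as follows. Let $\mu_1^1$ and $\mu_2^1$ be the point masses at 0 and 1, and let

$$\mu_i^{t+1}=(1-\alpha_i(t))\,\mu_i^t+\alpha_i(t)\,\mathbf 1_{k_i(t)}.$$

Then $\mu_i^t$ reduces to $q_i(t)$ modulo $m$. Put $k(t)=\min_i k_i(t)$ and $\bar k(t)=\max_i k_i(t)$.

The first lemma uses two standard ideas from the study of Shapley's example. One is the improvement principle of Monderer and Sela [12]. The other is the comparison of best-response payoffs with payoffs along the path of play [13].

**Lemma 2.** *The levels can be chosen so that $(k_1(1),k_2(1))=(2,1)$ and, for both players and all $t$:*

*(a) $k_i(t-1)\le k_i(t)\le k_{-i}(t-1)+1$ if $t\ge2$;*

*(b) $\operatorname{top}\mu_i^t\le k_i(t)\le\operatorname{top}\mu_{-i}^t+1$, and hence $\bar k(t)\le k(t)+1$;*

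*(c) $U_i(b_i(t),q_{-i}(t))\ge2\delta-\eta$ and $V(k_i(t),\mu_{-i}^t)\ge2\delta-3\eta$;*

*(d) $\mu_i^t$ is located at $k(t)$.*

*In particular, $k(t)$ and $\bar k(t)$ are nondecreasing and rise by at most one in each round.*

*Proof:* Since $2\eta<1/K$, the unique best response to a pure action $j$ is $j+1$. This gives the claims at $t=1$. Suppose that they hold up to time $t$, and abbreviate $k_i=k_i(t)$.

New mass is added only at the levels $k_i\in\{k(t),k(t)+1\}$. Therefore $\operatorname{top}\mu_i^{t+1}\le k_i$, and $\mu_i^{t+1}$ is still located at $k(t)$. We may thus apply (6) to it with $k=k(t)$.

*Choice of the new level.* The new best response satisfies

$$U_i(b_i(t+1),b_{-i}(t))\ge U_i(b_i(t),b_{-i}(t)).$$

Indeed, if $\alpha_{-i}(t)=0$, then the best response is unchanged. Otherwise, $b_i(t+1)$ is no better than $b_i(t)$ against $q_{-i}(t)$ and no worse against $q_{-i}(t+1)$, and the inequality follows from (1).

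So the payoff of $b_i(t+1)$ against $b_{-i}(t)$ in $\Gamma_\delta$ is at least $f(k_i-k_{-i})-2\eta>0$. Hence $b_i(t+1)$ is congruent to a level $h$ with

$$-1\le h-k_{-i}\le K,\qquad f(h-k_{-i})\ge f(k_i-k_{-i})-2\eta.$$

Set $k_i(t+1)=h$. The values $f(-1)<f(0)<f(1)$ are separated by more than $2\eta$, and $|k_i-k_{-i}|\le1$. It follows that $h\ge k_i$.

*Proof of (c).* The action $b_i(t)$ earns at least $2\delta-\eta$ against $q_{-i}(t)$, by induction. It also earns this much against $b_{-i}(t)$, because $|k_i-k_{-i}|\le1$. It therefore earns this much against $q_{-i}(t+1)$, and so does $b_i(t+1)$. The bound on $V$ follows from (6).

*Proof of (a) and (b).* Write $\mu=\mu_{-i}^{t+1}$ and suppose that $h\ge\operatorname{top}\mu+2$. Then (9) and (c) give

$$V(h-1,\mu)-V(h,\mu)=\frac{\mu([h-1-K,\,h-2])}{K}\ge\frac{V(h,\mu)}K>\frac\delta K>4\eta.$$

By (6), this contradicts the optimality of $h$. Hence $h\le\operatorname{top}\mu+1\le k_{-i}+1$, which completes (a) and (b).

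*Proof of (d).* By (c), for every $s\le t+1$,

$$\mu_i^s(\{j<k(s)-K\})\le1-\delta. \tag{10}$$

For $s<s'\le t+1$, put $w(s,s')=\prod_{s\le v<s'}(1-\alpha_i(v))$. Then $\mu_i^{s'}$ is the sum of $w(s,s')\mu_i^s$ and a nonnegative measure on levels at least $k(s)$. If $k(s')=k(s)+K+2$, then all of $\mu_i^s$ lies below $k(s')-K$. In that case (10) gives $w(s,s')\le1-\delta$.

If $k(t+1)\le M$, then (d) holds because negative levels carry no mass. Otherwise, since $k(\cdot)$ starts at 1 and skips no level, there are times $s_0<\dots<s_J=t+1$ with $k(s_j)=k(t+1)-(J-j)(K+2)$. The mass of $\mu_i^{t+1}$ below $k(s_0)=k(t+1)-M$ is then at most

$$w(s_0,s_J)\le(1-\delta)^J\le\eta.\qquad∎$$

**Lemma 3.** *For every $t$, some player $i$ has $\mu_i^t(\{j<k(t)-2L\})\le\delta$.*

*Proof:* We first show that for each level $1\le h<\bar k(t)$, at least one player $i$ satisfies

$$\mu_i^t(h)\ge\delta^2\,\mu_i^t(\{j\le h\}). \tag{11}$$

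Let $s\le t$ be the first time at which $\bar k(s)=h+1$. Choose $i$ so that $k_{-i}(s)=h+1$, and write $\mu=\mu_i^s$. No mass has yet been placed above $h$. Put $W=\mu([h-K,h-1])$. The optimality of $h+1$, together with (6) and (9), gives

$$\beta\mu(h)-W/K\ge-4\eta.$$

Lemma 2(c) gives $\mu(h)+W\ge2\delta-3\eta$. Eliminating $W$ and using $K\beta=1/\delta$, we get

$$(1+1/\delta)\,\mu(h)\ge2\delta-(4K+3)\eta\ge\tfrac32\delta.$$

Thus $\mu(h)\ge\delta^2$, and (11) holds at time $s$. Since $k(s)\ge h$, no mass is ever added below $h$ after that time. So (11) persists.

If $k(t)\le2L$, the lemma is trivial. Otherwise, one player $i$ satisfies (11) for at least $L$ of the $2L$ levels $h\in[k(t)-2L,\,k(t)-1]$. At each such level,

$$\mu_i^t(\{j\le h-1\})\le(1-\delta^2)\,\mu_i^t(\{j\le h\}).$$

Her mass below $k(t)-2L$ is therefore at most $(1-\delta^2)^L\le\delta$. ∎

**Lemma 4.** *If (4) holds, then $\sum_h\mu_1^t(h)\mu_2^t(h)\le8\delta$ for every $t$. Moreover, the step sizes of every schedule satisfy (4).*

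*Proof:* The distribution $\mu_{-i}^t$ has no mass above $k_i(t)+1$, and $1-\beta-2\delta\ge\beta$. Comparing the best response $k_i(t)$ with $k_i(t)+1$ by (6) and (9) therefore gives

$$\beta\,\mu_{-i}^t(\{j\ge k_i(t)\})-1/K\le4\eta.$$

Hence

$$\mu_{-i}^t(\{j\ge k_i(t)\})\le\delta(1+4K\eta)\le2\delta. \tag{12}$$

Assume (4). We show by induction that $\min_i\mu_i^t(h)\le4\delta$ for every level $h$. The minimum is zero at $t=1$. For the step from $t$ to $t+1$ there are three cases.

- If neither $k_i(t)$ equals $h$, then neither mass at $h$ increases.
- If exactly one equals $h$, then the opponent's mass at $h$ is at most $2\delta$ by (12), and it does not increase.
- If both equal $h$, then both masses are at most $2\delta$ by (12). By (4), one of them increases by at most $2\delta$.

It follows that

$$\sum_h\mu_1^t(h)\mu_2^t(h)\le4\delta\sum_h\max_i\mu_i^t(h)\le8\delta.$$

Now let the step sizes come from a schedule. Note that (12) was proved without assuming (4). If $\ell_i(t)\ge1/(2\delta)$ for some $i$, then $\alpha_i(t)\le2\delta$, as (4) requires.

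Otherwise, for all $s\le t$ and both players, every atom of $\mu_i^s$ has mass at least $1/\ell_i(s)>2\delta$. By (12) and Lemma 2(b),

$$k_i(s)=\operatorname{top}\mu_{-i}^s+1\qquad(s\le t).$$

The initial levels are 0 and 1. By induction on $s$, player 1 therefore uses only even levels up to time $t$, and player 2 uses only odd levels. Hence $|k_1(t)-k_2(t)|=1$, so $b_1(t)\ne b_2(t)$, and (4) holds. ∎
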